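# Sharing the Visible Network: Subquadratic Influence Maximization Under Network Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—In influence maximization under partial visibility, an agent picks $k$ seeds in a visible subgraph, and the remaining edges follow one of $M$ known realizations. The sampling algorithm of Eshghi et al. attains the ratio $1-1/e-\epsilon$, but can take quadratic time even when $k=M=1$. Let $N$ be the input size, with the visible subgraph counted once. We attain the same ratio, with probability $1-\delta$, in time $\tilde O(N\min\{\sqrt k,M\})$ under both the independent and the weighted cascade models. For independent cascades whose visible edge probabilities are common to all realizations, we also obtain time $\tilde O(N^{4/3})$ for every $k$ and $M$. Here $\tilde O$ hides a polynomial in $1/\epsilon$ and $\log(N/\delta)$. The savings come from dividing work among realizations according to their share of the current spread.**

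*Keywords*: Influence Maximization, Partial Visibility, Sample Allocation, Rare-Event Simulation.

## I. Introduction

An agent who starts a word-of-mouth campaign can usually contact only a small, well-mapped part of a population. Much of the benefit arises elsewhere, in a network that the agent knows only through competing models. Eshghi et al. [1] formalized this as influence maximization under partial visibility (PV-IM). Their main result [1, Theorem 2] divides reverse reachable (RR) sets among $M$ realizations of the hidden network so that greedy selection has ratio $1-1/e-\epsilon$. No efficient algorithm improves on $1-1/e$ by a constant unless maximum coverage is tractable [2], so what remains to improve is the cost.

That cost can be quadratic. The number of RR sets is inversely proportional to the fraction of the population that the optimum reaches, and each set may traverse a large hidden region. Treating every realization as a separate network can also be quadratic, because it copies the visible graph $M$ times. Exploiting what the realizations share is left as future work in [1].

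We address both sources of cost. Let $m_0$ be the number of nodes plus the number of visible edges, let $m$ be the total size of the $M$ hidden edge lists, and let $N=m_0+m$. We keep the guarantee of [1] and achieve running time

$$\tilde O\big(N+\min\{Mm_0,\ \sqrt{k\,m_0m}\}\big)$$

under independent or weighted cascades, for every prior on the realizations. The notation hides a polynomial in $1/\epsilon$ and $\log(N/\delta)$. For any $M$, the bound is nearly linear if $k$ is polylogarithmic or $m\ge km_0$. For independent cascades with common visible edge probabilities, we also achieve $\tilde O(N+(m_0m)^{2/3})$, whatever $k$ and $M$ are. The improvement concerns the size parameters: our dependence on $\epsilon$ is a polynomial of much higher degree than the $\epsilon^{-2}$ of [1].

## II. Related Work

### A. Classical Setting

Kempe et al. [3] established the greedy guarantee. RR sampling [4], refined in IMM [5], takes time $\tilde O(kN)$ on a fully visible network of size $N$. Seddighin [6] and Zhang [7] recently removed the factor $k$. In these works every node may be seeded, and for that problem the bound of [7] is better than ours.

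The analyses in [4], [5], [7] pay for an expensive search by the value of seeding the nodes it meets. This is not possible at hidden nodes. On visible nodes we use Zhang's device of stopping searches at cost-weighted random seeds, which builds on the sentinel sets of [8].

### B. Partial Information Setting

The closest work is [1]. Spaeh et al. [9] optimize over a list of deterministic graphs in time nearly linear in their total size, which for PV-IM includes $M$ copies of the visible graph. Their bounds for random cascades depend on a variance parameter or on the number of diffusion steps. Feng, Fu and Guo [10] estimate one connection probability, however small, in time roughly the product of the numbers of nodes and edges. We know of no published subquadratic bound for general PV-IM.

Several tools are borrowed.

- Our splitting procedure is a form of RESTART [11].
- Lemma 4 is a directed analogue, with a logarithmic loss, of a gluing inequality proposed by Kozma and Nitzan [12].
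- Lemma 2 rests on a correlation inequality of van den Berg, Häggström and Kahn [13].
- The outer loop combines Poisson rounding [14], descending thresholds [15] and multiplicative increments [16]. A threshold method with few rounds of estimation is also used in [9].

## III. System Model

### A. Information Structure

There are $n$ nodes $V$, and the agent sees a directed graph $(V_v,E_v)$ with $V_v\subseteq V$. With probability $q_i$ the network is $H_i=(V,E_v\cup E_i)$, where every edge of $E_i$ has an endpoint outside $V_v$. We put

$$m_0=n+|E_v|,\qquad m_i=1+|E_i|,\qquad m=\sum_{i=1}^M m_i,\qquad N=m_0+m.$$

### B. Influence Model

Given $i$, the edges of $H_i$ are *live* independently, and a seed set activates the nodes it reaches along live paths [3]. Under the independent cascade (IC) model, edge probabilities are part of the input, and a visible edge has the same probability in every realization. Under the weighted cascade (WC) model, the probability is scaled by the in-degree of the edge's head in $H_i$. In both models it can be looked up in logarithmic time after sorting the input. Real arithmetic and biased coin tosses have unit cost.

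Write $\sigma_i(S)$ for the expected spread of $S$ in $H_i$, and $\sigma=\sum_iq_i\sigma_i$.

### C. Problem Statement

**Problem 1** (PV-IM [1]). *Given $1\le k\le|V_v|$, maximize $\sigma(S)$ over $S\subseteq V_v$ with $|S|=k$.*

Fix an optimal set $S^\circ$, of value $\mathrm{OPT}$. Seeds count toward the spread, so $k\le\mathrm{OPT}\le n$.

## IV. Influence Maximization under Partial Visibility

After showing that plain sampling is slow (§IV-A), we prove that marginal gains may be clipped (§IV-B) and build an estimator that seldom revisits hidden nodes (§IV-C). We then allocate work across realizations (§IV-D) and select the seeds (§IV-E).

Throughout, $\epsilon\le1/10$. We delete edges of probability below $\epsilon/(nN)$, which lowers every spread by at most $\epsilon$.

### A. Cost of Plain RR Sampling

Take $M=k=1$ and two visible nodes. Put the hidden nodes on a directed cycle of probability-one edges, and join one visible node to the cycle with probability $1/n$. Then $N=O(n)$ and $\mathrm{OPT}<2$. Theorem 2 of [1] prescribes $\Omega(n)$ RR sets, and every set with a hidden root contains the whole cycle. The expected cost is $\Omega(N^2)$.

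### B. Clipped Marginal Gains

**Definition 1.** *The RR set $R_{i,z}$ consists of the nodes with a live path to $z$ in $H_i$. For $x\in\mathbb R_{\ge0}^{V_v}$, the random seed set $P(x)$ contains each $u$ independently with probability $1-e^{-x_u}$.*

Write $|x|=\sum_ux_u$ and $x(R)=\sum_{u\in R\cap V_v}x_u$. The expected spread of $P(x)$ is

$$F(x)=\sum_iF_i(x),\qquad F_i(x)=q_i\sum_{z\in V}\mathbb E\big[1-e^{-x(R_{i,z})}\big].$$

This function is increasing and concave. Its gradient is $g_x=\sum_ig^i_x$, where

$$g_x^i(u)=q_i\sum_z\mathbb E\big[\mathbf 1\{u\in R_{i,z}\}\,e^{-x(R_{i,z})}\big].\tag{1}$$

Suppose $0<|x|\le k$, and let $S$ consist of $k$ independent draws from $x/|x|$, padded to size $k$. It misses a given set $R$ with probability at most $e^{-x(R)}$. Hence

$$F(x)\le\mathbb E\,\sigma(S)\le\mathrm{OPT}.\tag{2}$$

**Definition 2.** *Let $X_i$ be the set activated by $P(x)$ in $H_i$. Let $Y^i_u$ be $q_i$ times the expected spread of $u$ in $H_i$ with $X_i$ deleted, or zero if $u\in X_i$. For $\lambda>0$, the clipped gain is*

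$$h_{x,\lambda}(u)=\sum_i\mathbb E\min\{Y^i_u,K\lambda\},$$

*where $\gamma=\epsilon/(4+4\lfloor\log_2k\rfloor)$ and $K=2(1+1/\gamma)^9/\gamma$.*

A live path to a node outside $X_i$ avoids $X_i$. Moreover, conditioning on $X_i$ does not affect edges whose tails lie outside it. Therefore

$$Y_u^i=q_i\sum_z\Pr[u\in R_{i,z},\ z\notin X_i\mid X_i],\qquad \mathbb E\,Y^i_u=g^i_x(u).\tag{3}$$

Since $Y_u^i$ decreases as $X_i$ grows, $h_{x,\lambda}$ decreases as $x$ grows.

A few samples of $X_i$ cannot detect gains that come from rare, large values of $Y_u^i$. We will show that such gains can be neglected. For a node $o$, let $C_o$ be the set of edges on live paths starting at $o$.

**Lemma 1** ([13, Theorem 3.2]). *In a directed graph with independently live edges, let $D$ be a node set with $o\notin D$. Conditionally on $o\not\to D$, any two increasing functions of $C_o$ are nonnegatively correlated.*

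By negation, the same holds for two decreasing functions. Parallel edges are allowed, since they can be subdivided.

**Lemma 2.** *In such a graph, fix nodes $o\ne z$. Let $R$ be the RR set of $z$, let $\mathcal C=\{o\notin R\}$, and let $\beta=1-\Pr[\mathcal C]$. On an extended probability space there is an event $\mathcal B\subseteq\mathcal C$ with $\Pr[\mathcal B]\le\gamma\beta$ such that, for every node $u$ and every nonnegative decreasing function $\Phi$ of $C_o$,*

$$\mathbb E[\Phi;\ u\in R,\ \mathcal C\setminus\mathcal B]\le(1+1/\gamma)^9\,\Pr[u\in R,\ \mathcal C]\;\mathbb E\Phi .$$

*Proof.* **Step 1:** Replace each edge of probability less than one by equivalent parallel edges of probability at most $1/5$. Explore backward from $z$ in a fixed order, each time querying an unqueried edge that enters the discovered set $D$ from outside. Given the history, let $\psi$, $\Psi$ and $\Xi$ be the conditional expectations of $\mathbf 1_{\mathcal C}$, $\Phi\mathbf 1_{\mathcal C}$ and $\mathbf 1_{\mathcal C}\mathbf 1\{u\in R\}$, respectively. These three martingales do not move when a probability-one edge is queried, or after $\psi$ reaches zero.

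Consider any other query, of an edge with tail $b$ and probability $p$. Superscripts $0$ and $1$ denote the values after a dead and a live outcome. Let $\Pr^\circ$ be the product law with this edge and all earlier queried edges deleted. Earlier live edges lie inside $D$, so

$$\psi^0=\Pr\nolimits^\circ[o\not\to D],\qquad \psi^1=\Pr\nolimits^\circ[o\not\to D\cup\{b\}]=:(1-s)\psi^0 .$$

The same formulas, weighted by $\Phi$, give $\Psi^0$ and $\Psi^1$. Lemma 1, applied to $\Phi$ and $\mathbf 1\{o\not\to b\}$, yields

$$(1-s)\Psi^0\le\Psi^1\le\Psi^0 .$$

Next, let $\Phi'(C_o)$ be the probability that $u$ reaches $D$, avoiding the nodes of the cluster, in an independent sample from $\Pr^\circ$. This function is decreasing. As in (3),

$$\Xi^0=\mathbb E^\circ[\Phi';\,o\not\to D],\qquad \Xi^1\ge\mathbb E^\circ[\Phi';\,o\not\to D\cup\{b\}].$$

Thus Lemma 1 also gives $\Xi^1\ge(1-s)\Xi^0$.

**Step 2:** Put $\eta=p(1-p)s^2/(1-ps)^2$, and let $Q$ be the running sum of these numbers. It depends on neither $u$ nor $\Phi$. We have $\Psi\ge(1-ps)\Psi^0$ and $\Xi\ge(1-ps)\Xi^0$. So the conditional covariance of the next values of $\Xi$ and $\Psi$ is

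$$p(1-p)(\Xi^0-\Xi^1)(\Psi^0-\Psi^1)\le p(1-p)s^2\,\Xi^0\Psi^0\le\eta\,\Xi\Psi .$$

Hence $\Xi\Psi e^{-Q}$ is a supermartingale. Comparing its first and last values gives

$$\mathbb E[\Phi e^{-Q};\ u\in R,\ \mathcal C]\le\Pr[u\in R,\ \mathcal C]\,\mathbb E\Phi.\tag{4}$$

**Step 3:** The query multiplies $\psi$ by a factor $\rho\le5/4$ of mean $1$ and variance $\eta$. Consequently

$$\mathbb E\sqrt\rho=1-\tfrac12\mathbb E(\sqrt\rho-1)^2\le1-\frac{\eta}{2(1+\sqrt{5/4})^2}\le e^{-\eta/9}.$$

So $\sqrt\psi\,e^{Q/9}$ is a supermartingale, and $\mathbb E[e^{Q/9};\mathcal C]\le1$. Subtracting $\Pr[\mathcal C]$ gives $\mathbb E[e^{Q/9}-1;\mathcal C]\le\beta$.

Take $\mathcal B=\mathcal C\cap\{e^{Q/9}>1+1/\gamma\}$. Markov's inequality gives $\Pr[\mathcal B]\le\gamma\beta$, and (4) completes the proof. □

**Lemma 3.** *If $0<|x|\le k$ and $h_{x,\lambda}(u)\le2\lambda$ for all $u\in V_v$, then*

$$\mathrm{OPT}-F(x)\le\sum_{u\in S^\circ}h_{x,\lambda}(u)+2\epsilon\,\mathrm{OPT}.$$

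*Proof.* **Step 1:** Fix $i$ and $z$. Write $R=R_{i,z}$, $I=R\cap S^\circ$ and $\Phi_u=\mathbf 1\{Y_u^i>K\lambda\}$. By Markov's inequality, $\mathbb E\Phi_u\le2/K$.

The left side of the lemma is at most $\sum_{i,z}q_i\Pr[I\neq\emptyset,\ z\notin X_i]$. By (3), the outcomes in which some $u\in I$ has $\Phi_u=0$ contribute at most $\sum_{u\in S^\circ}h_{x,\lambda}(u)$. Divide the remaining outcomes into events $\mathcal G_j$, for $0\le j\le\lfloor\log_2k\rfloor$, on which $2^j\le|I|<2^{j+1}$.

**Step 2:** Let $P'$ contain each node of $S^\circ$ independently with probability $2^{-j-2}$. Represent $P(x)$ and $P'$ by two families of edges leaving a new node $o$. Each $\Phi_u$ is a decreasing function of $C_o$, so Lemma 2 applies.

Given $\mathcal G_j$, the set $P'$ misses $R$ with probability at least $1/2$. On $\mathcal G_j$ we also have $\sum_{u\in I}\Phi_u\ge2^j$. Therefore

$$\tfrac12\Pr[\mathcal G_j]\le\Pr[\mathcal G_j\cap\mathcal C]\le\gamma\beta+2^{-j}(1+1/\gamma)^9\frac2K\sum_{u\in S^\circ}\Pr[u\in R,\mathcal C].$$

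The last sum is at most $\mathbb E[|I|(1-2^{-j-2})^{|I|}]\le2^{j+1}\Pr[I\ne\emptyset]$. Also, $\beta\le\Pr[z\in X_i]+\Pr[I\ne\emptyset]$. The choice of $K$ now gives

$$\Pr[\mathcal G_j]\le2\gamma\Pr[z\in X_i]+6\gamma\Pr[I\ne\emptyset].$$

Summing over $i,z$ with weights $q_i$ and using (2) yields at most $8\gamma\,\mathrm{OPT}$. Summing over $j$ yields $2\epsilon\,\mathrm{OPT}$. □

### C. Estimation by Splitting

Consider a directed graph on $\nu$ nodes whose edges are independently live, each with probability at least $1/2$. Some nodes carry an independent *seed coin*. Let $R$ be the RR set of an independent random root, and put

$$r(w)=\Pr[w\in R],\qquad\beta=\Pr[R\text{ contains a seed}].$$

**Lemma 4.** *Let $\alpha>0$, $T=\{w:r(w)\ge\alpha\}$, and let $t\ge1$ be an integer. Then*

$$\Pr[u\to T]\le t\,r(u)+\nu e^{-\alpha t},\qquad \Pr[\text{some seed}\to T]\le t\beta+\nu e^{-\alpha t}.$$

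*Proof.* Generate $t$ independent RR sets, one after another, and let $U$ be their union. Build a further configuration as follows. Each node of $U$ takes its incoming edges and seed coin from the first search that met it. All other nodes receive fresh coins.

Every coin is fresh when it is assigned, so this configuration has the original product law. None of its live edges enters $U$ from outside. Hence, if $T\subseteq U$, then $u\to T$ implies $u\in U$. Likewise, a seed reaching $T$ was a seed in one of the $t$ RR sets. Finally, $\Pr[T\not\subseteq U]\le\nu e^{-\alpha t}$. □

**Definition 3.** *Levels $\ell(w)\in\{0,\dots,J\}$ are admissible if all nodes with seed coins have level $J$, and $r(w)\ge2^{-\ell(w)-1}$ whenever $\ell(w)<J$. We write $\phi=2^{-J}$.*

A *search* starts with one pending dummy node of level $J$. It repeatedly removes and processes a pending node of largest level, breaking ties in a fixed order.

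- Processing the dummy draws the root and makes it pending.
- Processing any other node begins with its seed coin, if it has one. Success is a *hit* and ends the search.
- If there is no hit, the node is *expanded*. Its incoming edges are tossed, and newly found tails of live edges become pending.

Let $A(w)$ be the probability that $w$ is expanded, and $B(w)$ the probability that $w$ is expanded and a hit follows. Then

$$A(w)-B(w)=\Pr[w\in R,\ R\text{ has no seed}],\qquad r(w)-\beta\le A(w)\le r(w).\tag{5}$$

A *$j$-epoch* is a maximal stretch of steps that process nodes of level at least $j$. The procedure $\mathrm{Split}(j)$ is called at the start of a $j$-epoch and simulates that epoch with fresh coins. Whenever a $(j+1)$-epoch begins within it, it first calls $\mathrm{Split}(j+1)$ twice, restoring the state after each call. It then passes through that $(j+1)$-epoch with its own coins and no further calls.

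A step of $\mathrm{Split}(j)$ has weight $2^{-j}$ if its node has level exactly $j$, and weight zero otherwise. A *run* is one call of $\mathrm{Split}(0)$. It records three totals:

- $\hat A(w)$, the weight of the expansions of $w$;
- $\hat\beta$, the weight of the hits;
- $\hat B(w)$, the weight of the hits made while $w$ is expanded in the current state.

To compute $\hat B(w)$, note the running value of $\hat\beta$ when $w$ is expanded. Add its increase to $\hat B(w)$ when that expansion is undone or the run ends.

**Lemma 5.** *For admissible levels, these three totals are unbiased. With $L=O((J+1)\log(2\nu/\phi))$,*

$$\mathbb E\hat A(w)^2\le LA(w)(r(w)+\phi),\quad \mathbb E\hat B(w)^2\le LB(w)(\beta+\phi),\quad \mathbb E\hat\beta^2\le L\beta(\beta+\phi).$$

*Up to logarithmic factors, a run takes expected time at most*

$$1/\phi+\sum_w2^{\ell(w)}A(w)\,(1+\mathrm{indeg}(w)).\tag{6}$$

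*Proof.* Each estimated event occurs at most once in a search, at a step of a fixed level $\ell^*$. For $A(w)$, put $\ell^*=\ell(w)$ and $r^*=r(w)$. For the other two events, put $\ell^*=J$ and $r^*=\beta$.

**Step 1:** Consider the start of a $j$-epoch with $j\ge1$. Unless this is the first step, the preceding step expanded a node of level below $j$, and all nodes then pending had level below $j$. All of these have $r\ge2^{-j}$. Edges have probability at least $1/2$, so the newly pending nodes have $r\ge2^{-j-1}$.

The event can occur from now on only if $w$, or respectively a seed, reaches a pending node through untossed coins. By Lemma 4, its conditional probability is at most

$$b_j=\lceil2^{j+1}\ln(2\nu/\phi)\rceil\,r^*+\phi .$$

This bound also holds at the first step, where the probability is at most $r^*$.

**Step 2:** Take a call $\mathrm{Split}(j)$ with $j\le\ell^*$. Let $\mu$ be the probability, given its starting state, that the event occurs in its epoch. Let $Z$ be $2^j$ times the weight recorded by the call and its descendants. We show by downward induction that $\mathbb EZ=\mu$ and $\mathbb EZ^2\le a_j\mu$, where

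$$a_{\ell^*}=1,\qquad a_j=2b_{j+1}+a_{j+1}/2 .$$

For $j=\ell^*$, the variable $Z$ is an indicator. For $j<\ell^*$, let $\mu_t$ be the conditional probability that the event occurs in the call's $t$-th $(j+1)$-epoch, given the history at the start of that epoch. Then $\mathbb E\sum_t\mu_t=\mu$.

By Step 1, the conditional expectation of $\sum_{t'\ge t}\mu_{t'}$ at that moment is at most $b_{j+1}$. Hence $\mathbb E(\sum_t\mu_t)^2\le2b_{j+1}\mu$.

Given the call's own trajectory, its children are independent. So $Z$ has conditional mean $\sum_t\mu_t$ and conditional variance at most $\frac12a_{j+1}\sum_t\mu_t$. This completes the induction. Admissibility gives $2^{-\ell^*}\le2r^*+\phi$, and therefore

$$a_0=2^{-\ell^*}+\sum_{j=1}^{\ell^*}2^{2-j}b_j\le L(r^*+\phi).$$

**Step 3:** Every $(j+1)$-epoch of a call at depth $j$ is copied twice at depth $j+1$. Thus, for $j\le\ell(w)$, the calls at depth $j$ expand $w$ a total of $2^jA(w)$ times in expectation. Deeper calls never expand it. Similarly, root draws and hits number $O(2^J)$ in expectation. Undoing a step costs no more than making it, and (6) follows. □

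We amplify estimates by medians of means. From $O(\xi^{-2}\log(1/\delta'))$ independent unbiased samples of variance at most $s^2$, this gives error at most $\xi s$ with probability $1-\delta'$. We always take $\delta'$ to be a sufficiently small inverse polynomial in $N/(\epsilon\delta)$, so that a union bound covers all estimates. Expected times below are counted up to the first estimate that misses its stated accuracy.

**Lemma 6.** *Let $0<\phi_*\le1$, and declare some nodes without seed coins to be* private. *With high probability, polylogarithmically many runs find admissible levels such that:*

1. *nonprivate nodes have level $J$, and private nodes satisfy $r(w)\le2^{1-\ell(w)}$;*
2. *$\beta\le\phi$ and $\phi>\phi_*/2$;*
3. *$\phi\le\max\{\phi_*,30\beta\}$.*

*Each of these runs uses admissible levels satisfying 1 and 2.*

*Proof.* Start with $J=0$, and stop as soon as $\phi\le\phi_*$. Otherwise, use Lemma 5 to estimate $\beta$ within $(\beta+\phi)/100$, and $A(w)$ within $(r(w)+\phi)/100$ for every private $w$.

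If the estimate of $\beta$ is at least $\phi/20$, stop, since then $\phi\le30\beta$. If not, $\beta\le0.07\phi$. Keep at level $J$ the private nodes of that level whose estimate exceeds $0.75\phi$. Move all other nodes of level $J$ to level $J+1$.

By (5), the kept nodes have $r(w)\ge\phi/2$, and the moved private nodes have $r(w)\le\phi$. So admissibility and properties 1 and 2 persist when $J$ is increased. □

### D. Allocation Across Realizations

We describe two allocation rules, with target costs

$$W_1=N+\min\{Mm_0,\sqrt{km_0m}\},\qquad W_2=N+(m_0m)^{2/3}.$$

Rule 1 applies to IC and WC. Rule 2 applies to IC only.

Give each $u\in V_v$ a cost $c(u)$, equal to one plus its visible in-degree. Under Rule 2, add $q_im_i$ to $c(u)$ for every $i$ such that $q_im_i^2\le m_0$ and $u$ is the head of an edge of $E_i$. Put

$$C=\sum_uc(u),\qquad x^0_u=\epsilon k\,c(u)/C .$$

**Lemma 7.** *Let $x\ge x^0$, $|x|\le k$, $\epsilon\le\lambda\le n$ and $0<\xi\le\epsilon$. Either rule computes scores $\hat h$ such that, with high probability, for all $u\in V_v$,*

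$$(1-\xi)h_{x,\lambda}(u)-\xi\lambda\le\hat h(u)\le(1+\xi)g_x(u)+\xi\lambda+\xi\tau(u),\tag{7}$$

*where $\tau\ge0$ and $\sum_ux_u\tau(u)\le\mathrm{OPT}$. If $\lambda\ge\epsilon\,\mathrm{OPT}/k$, Rule $j$ takes expected time $\tilde O(W_j)\,\mathrm{poly}(1/\xi)$.*

*Proof.* Steps 1–5 treat Rule 1. We absorb powers of $1/\xi$ into $\tilde O$.

**Step 1:** We prepare realization $i$ without copying the visible graph. For each visible head $u$ of an edge of $E_i$, add a node $u_i$ with a probability-one edge to $u$. Redirect to $u_i$ the edges of $E_i$ that enter $u$. Replace every edge of probability $p$ by a path of $d=\lceil\log_2(nN/\epsilon)\rceil$ edges, each of probability $p^{1/d}\ge1/2$. The paths for $E_v$ are stored once, and their probabilities are looked up when needed.

Roots are uniform in $V$, and each visible $u$ has a seed coin of probability $1-e^{-x_u}$. The private nodes are the hidden endpoints of $E_i$ and all added nodes other than those subdividing $E_v$. Their number and total in-degree are $\tilde O(m_i)$.

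Give the quantities of §IV-C a subscript $i$. Then $nq_i\beta_i=F_i(x)$, and by (5), $nq_i(A_i(u)-B_i(u))=g^i_x(u)$. Define

$$\theta_i=nq_i/\lambda,\qquad k_i=\theta_i\beta_i=F_i(x)/\lambda,\qquad \tau_i(u)=nq_iA_i(u).$$

A search ends with a hit at $u$ with probability $(e^{x_u}-1)A_i(u)$. Therefore, whatever the levels are,

$$\sum_ux_uA_i(u)\le\beta_i,\qquad\sum_uc(u)A_i(u)\le\frac{C\beta_i}{\epsilon k}.\tag{8}$$

**Step 2:** We define a *reverse sample* for realization $i$.

If $\theta_i\le1$, make a Poisson number, of mean $\theta_i$, of runs with $J=0$. Multiply their summed totals by $\lambda$. Each resulting estimator has variance $\lambda$ times its mean.

If $\theta_i>1$, first apply Lemma 6 with $\phi_*=1/\theta_i$, and keep these levels for all samples. A sample averages $t_i=\lceil\theta_i\phi_i\rceil$ runs and multiplies the result by $nq_i$. Lemma 6 gives

$$t_i\le2\theta_i\phi_i,\qquad t_i\le1+30k_i .$$

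We also have $r_i(u)\le A_i(u)+\phi_i$, $\beta_i\le\phi_i$ and $nq_i\phi_i/t_i\le\lambda$. By Lemma 5, in both cases a reverse sample estimates $g_x^i(u)$ and $\tau_i(u)$ without bias, with variance

$$O\big(L\,\tau_i(u)(\tau_i(u)+\lambda)\big).\tag{9}$$

It also estimates $F_i(x)$ without bias, with variance $O(L\lambda F_i(x))$.

Set $t_i=1$ when $\theta_i\le1$. A node subdividing a visible edge is expanded no more often than the head of that edge. So (6) bounds the expected cost of a reverse sample by

$$\tilde O\Big(t_im_i+\theta_i+\theta_i\sum_uc(u)A_i(u)\Big).\tag{10}$$

Each run used to find the levels obeys the same bound with $t_i$ replaced by one.

**Step 3:** Call $i$ *central* if $t_im_i>m_0+m_i$. For a central realization we use *forward samples* instead. Simulate $X_i$, delete all edges incident to it, and subdivide the remaining edges as above. Apply Lemma 6 with no seed coins, all nodes private, and $\phi_*=\lambda/n$.

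Now $A=r$, and $Y^i_u=nq_ir(u)$ for $u\notin X_i$. Lemma 5 therefore estimates all the $Y_u^i$ within $\xi(Y_u^i+q_i\lambda)$, in expected time $\tilde O(m_0+m_i)$. After clipping, the error is at most $\xi(\min\{Y_u^i,K\lambda\}+q_i\lambda)$.

Let $h^c(u)$ be the part of $h_{x,\lambda}(u)$ due to central realizations. Average $\tilde O(K/\xi^2)$ independent clipped samples for each of them, and add the averages. Bernstein's inequality gives an estimate $\hat h^c(u)$ with error $O(\xi)(h^c(u)+\lambda)$. Note that $K$ is polynomial in $1/\epsilon$ and $\log(2k)$.

**Step 4:** Let $g'$ and $\tau$ be the sums of $g^i_x$ and $\tau_i$ over noncentral $i$. By (8) and (2), $\sum_ux_u\tau(u)\le\mathrm{OPT}$. By (9), a sum of independent reverse samples, one for each noncentral $i$, has variance $O(L\tau(u)(\tau(u)+\lambda))$.

Put $\xi'=\xi/4$. Medians of means give estimates $\hat g'$ and $\hat\tau$ with errors at most $\xi'(\tau+\lambda)$. Adjust the constants in Step 3 so that its error is at most $\xi'(h^c+\lambda)$. Return

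$$\hat h=\hat h^c+\hat g'+2\xi'\hat\tau .$$

The last term offsets any underestimate proportional to $\tau$:

$$g'-2\xi'\lambda\le\hat g'+2\xi'\hat\tau\le g'+2\xi'\lambda+4\xi'\tau .$$

Since $h_{x,\lambda}\le h^c+g'\le g_x$, this proves (7).

**Step 5:** Suppose $\lambda\ge\epsilon\,\mathrm{OPT}/k$. Then $\sum_i\theta_i\le n/\epsilon$ and $\sum_ik_i\le k/\epsilon$. By (8), the last terms of (10) sum to at most $C/\epsilon^2$. Thus all reverse samples together pay for the visible graph only $\tilde O(1)$ times.

By the definition of central, the remaining cost of realization $i$ is $\tilde O(m_i+\min\{m_0,k_im_i\})$. These minima sum to at most $Mm_0$. By the Cauchy–Schwarz inequality, they also sum to at most

$$\sum_i\sqrt{m_0k_im_i}\le\sqrt{km_0m/\epsilon}.$$

This proves the time bound for Rule 1.

**Step 6:** Under Rule 2, call $i$ central if $q_im_i^2>m_0$. For every other $i$, use the Poisson sample of Step 2, whatever the value of $\theta_i$. The proof of (7) is unchanged.

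It remains to bound the work at private nodes for noncentral $i$. A search incurs such work, at most $\tilde O(m_i)$, only if it expands a head of an edge of $E_i$. (Processing the root is counted in $\theta_i$.) Under IC, until that moment it coincides with a search in $(V,E_v)$ alone. Let $A_0(u)$ be the expansion probabilities of the latter search.

The hit probability of that search is at most $F(x)/n$, because $(V,E_v)$ is a subgraph of every $H_i$ with the same probabilities. As in (8),

$$\sum_uc(u)A_0(u)\le\frac{C\,\mathrm{OPT}}{\epsilon kn}.$$

The root is a hidden head with probability at most $m_i/n$. So, up to logarithmic factors, the expected private work is at most

$$\sum_{i\text{ noncentral}}\theta_im_i\Big(\frac{m_i}n+\sum_{\substack{u\in V_v\\ u\text{ a head in }E_i}}A_0(u)\Big)\le\frac C\lambda+\frac n\lambda\sum_uc(u)A_0(u)\le\frac{2C}{\epsilon^2}.$$

Both $C$ and the total size of the central realizations are at most $N+\sum_i\min\{m_0,q_im_i^2\}$. Finally, Hölder's inequality gives

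$$\sum_i\min\{m_0,q_im_i^2\}\le m_0^{2/3}\sum_iq_i^{1/3}m_i^{2/3}\le(m_0m)^{2/3}.\qquad\square$$

### E. Performance Guarantees for PV-IM

Lemmas 3 and 7 lead to our main result.

**Theorem 1.** *For every PV-IM instance under IC or WC, and all $\epsilon,\delta\in(0,1)$, a randomized algorithm returns $k$ visible seeds of expected spread at least $(1-1/e-\epsilon)\mathrm{OPT}$ with probability at least $1-\delta$. Its worst-case running time is*

$$\big(N+\min\{Mm_0,\sqrt{km_0m}\}\big)\cdot\mathrm{poly}\big(1/\epsilon,\log(N/\delta)\big).$$

*Under IC, with visible edge probabilities common to all realizations, the first factor can be replaced by $N+(m_0m)^{2/3}$.*

Algorithm 1 gives one trial of the method. It uses $\kappa=\epsilon/\ln(n/\epsilon^2)$. A node that stays in $U$ has its coordinate multiplied by $1+\kappa$ in every round, starting from at least $\epsilon k/C$. Each phase therefore has $O(\kappa^{-1}\log(C/\epsilon))$ rounds. Let $T=\mathrm{poly}(1/\epsilon,\log N)$ bound the total number of rounds, and set $\xi=\epsilon/T$.

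**Algorithm 1** One trial of the PV-IM agent.

```
x ← x⁰
for λ = n, (1−ε)n, (1−ε)²n, ... while λ ≥ ε do      (one phase)
    U ← V_v
    while U is nonempty do                           (one round)
        compute scores ĥ at (x, λ) by Lemma 7
        remove from U every u with ĥ(u) < λ
        add κ·x_u to x_u for all u in U, scaling the
            increments down if |x| would exceed k
        if |x| = k then leave both loops
return k independent draws from x/|x|, padded to size k
```

*Proof of Theorem 1.* We prove the ratio $1-1/e-O(\epsilon)$ and rescale $\epsilon$ at the end.

Call a phase *early* if $\lambda\ge\epsilon\,\mathrm{OPT}/k$. Lemma 7 bounds the expected time of the early phases by some $T_0=\tilde O(W_j)$ that does not depend on $\mathrm{OPT}$. Interrupt the loops after time $4T_0$ and round the current $x$.

With probability at least $1/2$, the early phases have accurate estimates and are not interrupted. Assume this in Steps 1–3. Later phases only increase $x$, and hence $F(x)$.

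**Step 1:** Put $D(x)=(1-2\epsilon)\mathrm{OPT}-F(x)$. When $u$ leaves $U$, (7) gives $h_{x,\lambda}(u)\le(1+3\epsilon)\lambda$. This persists as $x$ grows. By Lemma 3, a completed early phase ends with $D(x)\le(1+3\epsilon)k\lambda$. Thus, throughout every early phase,

$$D(x)\le(1+5\epsilon)k\lambda.\tag{11}$$

In the first phase this holds because $\mathrm{OPT}\le n=\lambda$.

**Step 2:** Suppose a round moves $x$ to $x'\le(1+\kappa)x$ and adds mass $\Delta$. Each increased coordinate has $\hat h(u)\ge\lambda$, so (7) gives

$$g_x(u)\ge(1-2\epsilon)\lambda-\xi\tau(u).$$

In (1), the sets with $x(R)>\ln(n/\epsilon^2)$ contribute at most $\epsilon^2\le\epsilon\lambda$. Every other set keeps at least a $1-\epsilon$ fraction of its contribution at $x'$. Hence $g_{x'}(u)\ge(1-4\epsilon)\lambda-\xi\tau(u)$.

Since $x'-x\le x$ and $\sum_ux_u\tau(u)\le\mathrm{OPT}$, concavity gives

$$F(x')-F(x)\ge\sum_u(x'_u-x_u)g_{x'}(u)\ge(1-4\epsilon)\lambda\Delta-\xi\,\mathrm{OPT}.$$

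Write $D_+=\max\{D,0\}$. Together with (11), this yields

$$D_+(x')\le e^{-(1-9\epsilon)\Delta/k}D_+(x)+\xi\,\mathrm{OPT}.$$

**Step 3:** If $|x|$ reaches $k$ in an early phase, the added mass is $(1-\epsilon)k$. Then

$$D(x)\le(e^{-1+10\epsilon}+\epsilon)\mathrm{OPT}\le(1/e+11\epsilon)\mathrm{OPT}.$$

Otherwise the last early phase is completed. It has $(1-\epsilon)\lambda<\epsilon\,\mathrm{OPT}/k$, so Step 1 gives $D(x)\le2\epsilon\,\mathrm{OPT}$. In both cases, $F(x)\ge(1-1/e-13\epsilon)\mathrm{OPT}$.

By (2) and Markov's inequality applied to $\mathrm{OPT}-\sigma(S)$, a trial returns a set with

$$\sigma(S)\ge(1-1/e-14\epsilon)\mathrm{OPT}\tag{12}$$

with probability $\Omega(\epsilon)$.

**Step 4:** To recognize a good trial, we estimate $\sigma(S)$. Use the reverse samples of Lemma 7 for all realizations, with seed coins of probability one on $S$ and zero elsewhere. For any $\lambda\ge1$, the hit totals estimate $\sigma(S)$ with variance $O(L\lambda\sigma(S))$. Medians of means then give an estimate $\hat\sigma$ with error at most $\epsilon(\sigma(S)+\lambda)$.

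If $\lambda\ge\mathrm{OPT}$, then $\sum_ik_i\le1$ and $\sum_i\theta_iA_i(u)\le\sigma(\{u\})/\lambda\le1$. By (10), the expected time is $\tilde O(N)$.

Try every power of two $\lambda\in[1,2n]$, interrupting each evaluation after four times this bound. A completed evaluation reports $\hat\sigma-\epsilon\lambda$. Every accurate report is at most $\sigma(S)+\epsilon\,\mathrm{OPT}$. For $\lambda\in[\mathrm{OPT},2\,\mathrm{OPT})$, with probability at least $1/2$ the evaluation finishes and reports at least $\sigma(S)-5\epsilon\,\mathrm{OPT}$.

Perform $O(\epsilon^{-1}\log(2/\delta))$ independent trials. Output the set with the largest report, or any feasible set if there is no report. With probability at least $1-\delta$, all reports are accurate, and some set satisfying (12) has a report within $5\epsilon\,\mathrm{OPT}$ of its value. The output then has spread at least $(1-1/e-20\epsilon)\mathrm{OPT}$.

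The initial deletion of improbable edges costs at most another $\epsilon\,\mathrm{OPT}$. Replacing $\epsilon$ by $\epsilon/21$ completes the proof. □

**Corollary 1.** *Under IC or WC, the guarantee of Theorem 1 is attained in time $\tilde O(N\min\{\sqrt k,M\})$, and in time $\tilde O(N)$ whenever $m\ge m_0\min\{k,M\}$. Under IC with common visible edge probabilities, it is attained in time $\tilde O(N^{4/3})$ for all $k$ and $M$.*

## V. Conclusions and Future Work

For fixed accuracy, the guarantee of [1] can be reached in subquadratic time for every budget and every finite family of realizations. Splitting removes the repeated traversal of hidden regions. Stopped reverse searches let the realizations share the cost of the visible graph, and that graph is simulated separately only for realizations where doing so is cheaper.

We have not obtained time $\tilde O(N)$ in all regimes. The open case has large $k$ and many hidden parts, each small relative to the visible graph. The bound $\tilde O(N^{4/3})$ is proved only for IC. Our results are theoretical, and the dependence on $\epsilon$ would need to be reduced substantially before the method could compete in experiments.
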